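# A Short Proof of the Functional Oracle Property for Convolution-Smoothed Locally Sparse Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Hu, You and Cao (2025) introduced the CLoSE estimator for functional quantile regression. Their main theorem is a functional oracle property: the estimator vanishes off the support of the true coefficient function and is asymptotically normal where that function is nonzero. This article gives a short proof. Near the truth, and on splines with the correct support, the concave penalty is constant up to $o(1/n)$. One comparison of objective values then gives both the rate and the limit law, with no empirical Hessian and no expansion of the penalty. The conditions printed in the original paper contradict each other, so its theorems hold vacuously. We therefore work under repaired conditions that can be satisfied, and we list the changes. Under these conditions the limit law is centered at the best spline approximation. We show when it can be centered at the truth, and give an example where it cannot.

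*Keywords:* Functional data analysis, Functional oracle property, Local sparsity, Quantile regression

## 1 Introduction

A crop responds to temperature during some weeks of the season and not during others, and the sensitive weeks may differ between poor and good harvests. To locate those weeks for soybeans, Liu et al. (2025) used the model
$$
Y=Z^\top\alpha_\tau+\langle X,\beta\rangle+e,\qquad P(e\le 0\mid Z,X)=\tau. \tag{1}
$$
Here $Z\in\mathbb R^d$, $X=(X_1,\dots,X_m)$ is a vector of curves, and $\langle X,\beta\rangle=\sum_l\int X_l\beta_l$. Each $\beta_l$ is locally sparse, meaning that it vanishes on part of its domain. Their Convolution-smoothing based Locally Sparse Estimation (CLoSE) method combines a smoothed quantile loss (Fernandes et al., 2021; He et al., 2023) with a roughness penalty and the functional SCAD (fSCAD) penalty.

The fSCAD penalty is due to Lin et al. (2017), who extended the penalty of Fan and Li (2001) and studied mean regression. For quantile regression, Liang et al. (2023) give rates and null-region consistency for a related concave penalty, and Hu and Cao (2026) give error bounds for a group lasso estimator. For the oracle property of CLoSE, the only earlier argument we know is that of Liu et al. (2025). It rests on six lemmas, expands the loss and the penalty to second order, and treats the rate, the sparsity and the normality separately.

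We contribute three things. First, we derive their Theorems 1–3 from three short lemmas. The main one is deterministic: the tuning condition forces every zero of $\beta_l$ in its support to have finite order, so the penalty is flat outside a negligible set. This quantifies a comment on thin tails in the preprint of Lin et al. (2017). Second, we show that the printed conditions are inconsistent. That settles the printed theorems, but our main proof makes no use of it. Finally, we identify the bias caused by spline approximation under the repaired conditions.

The other ideas are borrowed. Locating a minimizer from a quadratic approximation follows Pollard (1991) and Hjort and Pollard (1993), with the remainder written as in Knight (1998). Fitting the true submodel and then checking the other directions is standard for SCAD (Fan and Li, 2001; Sherwood and Wang, 2016). Huang and Xie (2007) use the boundedness of SCAD to compare objective values. The contraction inequality and Yurinskii's coupling were applied to quantile regression by Belloni and Chernozhukov (2011) and Belloni et al. (2019), respectively.

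Section 2 recalls the estimator and Section 3 states the results. Section 4 gives two examples, and Section 5 discusses limitations. The conditions and all proofs follow in the supplementary sections.

## 2 CLoSE Method

### 2.1 Convolution-type Smoothing

Let $(Z_i,X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(Z,X,Y)$. We take the time domain to be $[0,1]$, which affects only constants. Let $\rho_\tau(x)=x(\tau-\mathbf 1\{x<0\})$, let $h>0$, and let $\zeta$ be an independent variable whose density is the kernel. The smoothed loss and its derivative are
$$
\ell(x)=E\rho_\tau(x+h\zeta),\qquad \psi(x)=\ell'(x)=\tau-P(x+h\zeta\le0).
$$
Thus $\psi$ is continuous and nondecreasing, with values in $[\tau-1,\tau]$.

### 2.2 Estimation Procedure

Let $B_1,\dots,B_{K+p}$ be the B-splines of degree $p$ on $K$ knot intervals. For $\theta=(\theta_{lk})$, write $g_{\theta,l}=\sum_k\theta_{lk}B_k$ and $g_\theta=(g_{\theta,1},\dots,g_{\theta,m})$. Put $U_{lk}=\int X_lB_k$, so that $\langle X,g_\theta\rangle=U^\top\theta$. The objective analyzed by Liu et al. (2025) is
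$$
\mathcal L(\alpha,\theta)=\frac1n\sum_{i=1}^n\ell(Y_i-Z_i^\top\alpha-U_i^\top\theta)+\sum_{l=1}^m\gamma_l\|g_{\theta,l}^{(q)}\|_2^2+K\sum_{l=1}^m\int_0^1p_{\lambda_l}(|g_{\theta,l}|). \tag{2}
$$
We call the three terms $\mathcal L_0$, $\mathcal L_1$ and $\mathcal L_2$. The SCAD function $p_\lambda$ is nondecreasing and $\lambda$-Lipschitz. It equals $\lambda x$ on $[0,\lambda]$ and $(a+1)\lambda^2/2$ on $[a\lambda,\infty)$, where $a$ is fixed.

## 3 Large Sample Properties

Let $\Omega_l$ be the closure of $\{\beta_l\ne0\}$, and let $\mathcal A=\{(l,k):\operatorname{supp}B_k\subset\Omega_l\}$. Call $\theta$ an *oracle vector* if it vanishes outside $\mathcal A$. Let $f$ be the conditional density of $e$ given $(Z,X)$. With $Z^*=(Z^\top,U_{\mathcal A}^\top)^\top$, define
$$
\Sigma_1=E(Z^*Z^{*\top}),\qquad \Sigma_2=E\{f(0)Z^*Z^{*\top}\},\qquad V=\tau(1-\tau)\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}.
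$$
Let $\Lambda_l(t)$ be the row vector that maps $(\alpha,\theta_{\mathcal A})$ to $g_{\theta,l}(t)$ for oracle vectors $\theta$. Put
$$
\sigma_l(t)=n^{-1}\Lambda_l(t)V\Lambda_l(t)^\top,\qquad 
\mathcal C_l(t,s)=\frac{\Lambda_l(t)V\Lambda_l(s)^\top}{n\{\sigma_l(t)\sigma_l(s)\}^{1/2}}.
$$
The *best approximation* $(\bar\alpha,\bar\beta)$, with $\bar\beta=g_{\bar\theta}$, minimizes
$$
E\big[f(0)\{Z^\top(\alpha_\tau-\alpha)+\langle X,\beta-g_\theta\rangle\}^2\big] \tag{3}
$$
over $\alpha$ and oracle vectors $\theta$. Conditions 1–9 are in Section S1 and are numbered as in the original. They involve a smoothness index $r$ and a spline approximation $\beta^0$ of $\beta$.

### 3.1 Functional Oracle Property and Asymptotic Normality

**Theorem 1.** Under Conditions 1–9, there is a sequence $(\hat\alpha,\hat\theta)$ that is a local minimizer of (2) with probability tending to one and for which, with $\hat\beta=g_{\hat\theta}$,
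$$
\|\hat\beta-\beta\|_2=O_p(\sqrt{K/n}),\qquad \|\hat\alpha-\bar\alpha\|=O_p(n^{-1/2}).
$$
Moreover, $\|\bar\alpha-\alpha_\tau\|=O(K^{-r})$.

**Theorem 2 (Functional Oracle Property).** Under Conditions 1–9, this sequence has the following properties.

(i) *Local sparsity.* With probability tending to one, $\hat\beta_l(t)=0$ for all $l$ and all $t\notin\Omega_l$.

(ii) *Asymptotic normality.* Suppose that $\beta^0$ is the best approximation $\bar\beta$, or that $nK^{-2r}\to0$. On a possibly enlarged probability space there are centered Gaussian processes $\mathbb G_{n,l}$ with covariance $\mathcal C_l$ such that, for every compact $\mathcal I\subset\{\beta_l\neq0\}$,
$$
\sup_{t\in\mathcal I}\big|\sigma_l^{-1/2}(t)\{\hat\beta_l(t)-\beta_l(t)\}-\mathbb G_{n,l}(t)\big|=o_p(1). \tag{4}
$$
In particular, $\sigma_l^{-1/2}(t)\{\hat\beta_l(t)-\beta_l(t)\}\to N(0,1)$ in distribution whenever $\beta_l(t)\ne0$. Without either supposition, (4) holds with $\bar\beta_l(t)$ in place of $\beta_l(t)$.

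**Theorem 3 (Asymptotic Normality of the Scalar Coefficients).** Let $V_\alpha$ be the leading $d\times d$ block of $V$. Under Conditions 1–9,
$$
\sqrt n\,V_\alpha^{-1/2}(\hat\alpha-\bar\alpha)\to N(0,I_d)\quad\text{in distribution}.
$$
If $nK^{-2r}\to0$, then $\bar\alpha$ may be replaced by $\alpha_\tau$ here and in Theorem 1.

**Remark 1.** The covariance $\mathcal C_l$ depends on $n$, so we express convergence to a Gaussian process as the coupling (4). Liu et al. (2025) take $\beta^0$ to be a best spline approximation without naming the norm. With the norm (3), Theorem 2 has their conclusion under their undersmoothing rate $K^{2r+1}/n\to\infty$. For an arbitrary $\beta^0$ that rate is not enough, as Example 2 shows.

### 3.2 The Printed Conditions

The printed Condition 1 requires that $\|X_l\|_2$ be bounded and that the smallest eigenvalue of $UU^\top$ be at least $c/K$. The printed Condition 6 forces $K\to\infty$.

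**Proposition 1.** These requirements are incompatible, whether $UU^\top$ is read literally, as an expectation, or as a sample average. Hence Theorems 1–3 of Liu et al. (2025) are vacuously true as printed.

The stated rates depend on the eigenvalue bound, so we keep that bound. We allow the law of the data to depend on $n$ and $\|X\|_2$ to be of order $\sqrt K$. The proof of Proposition 1 shows that the printed eigenvalue bound permits no smaller order.

## 4 Two Examples

In both examples $m=d=1$, $Z=1$, $p=3$, $\gamma_1=0$ and $h=n^{-1/3}$. The knots are equally spaced, the kernel is Gaussian, and $e$ is an independent normal variable with $\tau$-quantile zero. Let $X_0=\sum_k\xi_k\varphi_k$, where $(\varphi_k)$ is an orthonormal basis of the spline space and the $\xi_k$ are independent random signs. Condition 1 holds for $X_0$ by (S1) and (S2) below.

**Example 1 (the conditions can be met).** Let $X=X_0$, $\beta(t)=(t-\tfrac12)_+^3$ and $\lambda=n^{-0.47}$, and let $K\asymp n^{1/30}$ be even. Then $\beta$ is a spline, so we may take $\beta^0=\bar\beta=\beta$ and $r=16$. The integral in Condition 9 is $O(\lambda^{7/3})=o(n^{-1}K^{-2})$. All three theorems apply, centered at the true parameters.

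**Example 2 (the centering matters).** Let $\beta(t)=t+t^4$, $r=4$, $K\asymp n^{0.12}$ and $\lambda=n^{-0.43}$. Let $\Pi$ be the $L^2$ projection onto the splines. Then $\varepsilon=\|\beta-\Pi\beta\|_2\asymp K^{-4}$, where the lower bound comes from approximating $t^4$ by a cubic on each knot interval. Take a multiple $g$ of a B-spline with $\|g\|_2=1$ and $|g(\tfrac12)|\ge c\sqrt K$, and set
$$
X=X_0+\langle X_0,g\rangle(\beta-\Pi\beta)/\varepsilon .
$$
This leaves $U$ unchanged, and the integral in Condition 9 is $O(\lambda^3)$. Conditions 1–9 therefore hold.

Since $\langle X,\beta\rangle=\langle X,\Pi\beta+\varepsilon g\rangle$, we have $\bar\beta=\Pi\beta+\varepsilon g$. For one choice of the sign of $g$,
$$
|\bar\beta(\tfrac12)-\beta(\tfrac12)|\ge cK^{-7/2}\gg\sqrt{K/n}\asymp\sigma_1^{1/2}(\tfrac12).
$$
By the last sentence of Theorem 2, the statistic centered at $\beta(\tfrac12)$ diverges. If $\langle X_0,g\rangle$ is replaced by $1$ in the definition of $X$, then $\bar\alpha=\alpha_\tau+\varepsilon$ and $\sqrt n(\hat\alpha-\alpha_\tau)$ diverges instead.

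## 5 Conclusions and Discussion

The oracle property of CLoSE comes from two features of the fSCAD penalty. It is almost constant along oracle directions, and it grows linearly in the remaining directions.

We have not proved that the printed conclusions hold under every consistent reading of the conditions. Example 2 shows that they do not. The original conditions also limit the scope of the result in two ways. The eigenvalue bound excludes a square-integrable process with a fixed law when $\beta\not\equiv0$; for such a process the problem is ill-posed (Hall and Horowitz, 2007). Also, by the proof of Lemma 1, Condition 9 excludes coefficients that leave their null region with smoothness $r$. Like the original theorems, ours concern one local minimizer. We do not treat the extreme-value confidence band or the bootstrap theorem of Liu et al. (2025).

# Supplementary Materials

## S1 Conditions

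The parameters $\alpha_\tau$ and $\beta$ are fixed, while the law of $(Z,X,e)$ may depend on $n$. Positive constants $c,C$ do not depend on $n$, and inequalities are asserted for large $n$. We write $\|\cdot\|$ for the Euclidean norm and $|D|$ for the Lebesgue measure of a set $D$.

**Condition 1.** Almost surely $\|Z\|\le C$ and $\|X\|_2\le C\sqrt K$. For all square-integrable $g$, $E\langle X,g\rangle^2\le C\|g\|_2^2$. With $W=(Z^\top,\sqrt K\,U_{\mathcal A}^\top)^\top$, the eigenvalues of $E(WW^\top)$ are at least $c$.

**Condition 2.** Let $r=\upsilon+\kappa\ge p+1$, with $\upsilon$ an integer and $\kappa\in(0,1]$.

(i) Each $\beta_l$ vanishes somewhere. The domain splits into finitely many closed intervals, on each of which $\beta_l$ has a $\kappa$-Hölder derivative of order $\upsilon$.

(ii) For an oracle vector $\theta^0$, the spline $\beta^0=g_{\theta^0}$ satisfies $\max_l\|\beta_l^0-\beta_l\|_\infty\le CK^{-r}$.

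**Condition 3.** Almost surely $f(0)\ge c$, $\|f\|_\infty\le C$ and $\|f'\|_\infty\le C$.

**Condition 4.** The kernel is a symmetric density with finite variance.

**Condition 5.** Each knot interval has length between $c/K$ and $C/K$.

**Condition 6.** $K^{2r+1}/n\to\infty$.

**Condition 7.** $1\le q\le p$ and $0\le\gamma_l=o(n^{-1/2}K^{1/2-2q})$.

**Condition 8.** $nh^4\to0$.

**Condition 9.** $\lambda_l\to0$, $\sqrt{K/n}=o(\lambda_l)$, and $\int_{\{\beta_l^0\ne0\}}p_{\lambda_l}'(|\beta_l^0|)^2=o(n^{-1}K^{-2})$.

**Remark 2.** Several printed requirements are weakened or removed. Both upper bounds on $X$ follow from the printed bound $\|X\|_2\le C$. We need no second derivative of $f$, no smoothness of the kernel, no relation between $h$ and $K$, and no condition on $p_\lambda''$. The following points are added or made explicit.

- The eigenvalue bound is joint in $Z$ and $U_{\mathcal A}$. Otherwise $\Sigma_2$ could be singular.
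- The uniform bounds on $f$ and the finite kernel variance are what the original $O(h^2)$ bias calculation uses.
- Condition 7 has the factor $n^{-1/2}$ used in the original proof, where the printed condition has $n^{1/2}$. We take the roughness penalty to involve at least one derivative.
- Condition 2(i) records the local sparsity assumed in model (1) and allows only finitely many pieces.
- Condition 2(ii) is presented in the original as a consequence of smoothness. It is not one: $t^{p+1}$ violates it when $r>p+1$. Some such hypothesis is needed, because Theorem 1 itself says that a spline is close to $\beta$. It holds if $\beta_l$ is a spline on the given knots. It also holds with $r=p+1$ if $\beta_l$ has full support and a Lipschitz $p$th derivative (de Boor, 2001, Chapter XII).

## S2 Some Lemmas

We use standard facts about B-splines (de Boor, 2001). They are nonnegative and sum to one, and each is supported on at most $p+1$ knot intervals. Hence $g=\sum_kv_kB_k$ satisfies
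$$
\|g\|_\infty\le\|v\|_\infty,\qquad \|g\|_2\le C\|v\|/\sqrt K. \tag{S1}
$$
On a knot interval $I$, the $p+1$ nonvanishing B-splines form a basis of the polynomials of degree at most $p$. Rescaling $I$ and using equivalence of norms gives, uniformly under Condition 5,
$$
K\int_I|g|\ge c\sum_{k:\,B_k\not\equiv0\text{ on }I}|v_k|,\qquad \|g^{(q)}\|_{L^2(I)}\le CK^q\|g\|_{L^2(I)}. \tag{S2}
$$

We also use two general probability inequalities.

*Symmetrization and contraction* (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\mathcal B$ be a ball centered at zero. Let $(\phi_i,\omega_i,x_i)$ be independent, with $\omega_i$ and $x_i$ bounded. Suppose that $\phi_i(0)=0$ and that $\phi_i$ is $\omega_i$-Lipschitz on $\{x_i^\top u:u\in\mathcal B\}$. Then, with independent random signs $\epsilon_i$,
$$
E\sup_{u\in\mathcal B}\Big|\sum_i\{\phi_i(x_i^\top u)-E\phi_i(x_i^\top u)\}\Big|\le4E\sup_{u\in\mathcal B}\Big|\sum_i\epsilon_i\omega_ix_i^\top u\Big|. \tag{S3}
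$$

*Yurinskii's coupling* (Pollard, 2002, Chapter 10, Theorem 10). Let $x_i\in\mathbb R^N$ be independent and centered, let $\delta>0$, and suppose $z=N\delta^{-3}\sum_iE\|x_i\|^3<\infty$. On a rich enough probability space there is a centered Gaussian vector $G$, with the covariance of $\sum_ix_i$, such that
$$
P\Big(\Big\|\sum_ix_i-G\Big\|>3\delta\Big)\le C_0z(1+|\log z|/N), \tag{S4}
$$
where $C_0$ is universal.

From now on Conditions 1–9 are in force, and $N=\dim W\le CK$.

**Lemma 1.** Let $D_l=\{t\in\Omega_l:|\beta_l(t)|\le\sqrt K\lambda_l\}$. Then $nK\lambda_l^2|D_l|\to0$ and $N^7/n\to0$.

*Proof.* If $\beta_l\equiv0$, then $D_l$ is empty. If this holds for every $l$, then $N=d$. So fix $\beta_l\not\equiv0$ and drop the index.

Conditions 6 and 9 give $K^{-r}=o(\lambda)$. On $H=\{\lambda/4<|\beta|\le\lambda/2\}$ we therefore have $0<|\beta^0|<\lambda$, so $p_\lambda'(|\beta^0|)=\lambda$. Condition 9 yields
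$$
nK^2\lambda^2|H|\to0,\qquad\text{and in particular}\qquad K|H|\to0. \tag{S5}
$$

Let $I$ be an interval from Condition 2(i) on which $\beta\not\equiv0$, and let $t_0\in I$ be a zero of $\beta$. We claim that some derivative of order at most $\upsilon$ is nonzero at $t_0$. If not, then $|\beta(t)|\le C|t-t_0|^r$ on $I$. Let $t_1\in I$ be a nearest point to $t_0$ at which $|\beta|=\lambda/2$. Then $|t_1-t_0|\ge c\lambda^{1/r}\ge1/K$.

Let $I'$ be the interval of length $1/K$ that starts at $t_1$ and extends toward $t_0$. On $I'$ we have $|\beta|\le\lambda/2$, and the degree-$\upsilon$ Taylor polynomial $\pi$ at $t_1$ is within $CK^{-r}=o(\lambda)$ of $\beta$. So $|\pi|\le\lambda$ on $I'$, and Markov's inequality for polynomials gives $|\pi'|\le CK\lambda$ there. Since $|\pi(t_1)|=\lambda/2$, the set $H$ contains an interval of length $c/K$. This contradicts (S5) and proves the claim.

It follows that the zeros in each such $I$ are isolated, hence finite in number, and that $\Omega$ is the union of these intervals. There is at least one zero in $\Omega$, because $\beta$ is continuous and vanishes somewhere. Let $j\ge1$ be the largest order of these zeros. By Taylor's theorem, for some $c_0>0$,
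$$
|\{t\in\Omega:|\beta(t)|\le s\}|=(c_0+o(1))s^{1/j}\qquad(s\downarrow0),
$$
and the left side is at most $Cs^{1/j}$ for all $s>0$. Hence
$$
|H|\ge c\lambda^{1/j}\ge c\lambda,\qquad |D|\le C\sqrt K\lambda^{1/j}\le C\sqrt K|H|.
$$
Now (S5) gives $nK\lambda^2|D|\to0$ and $nK^2\lambda^3\to0$. Since $\lambda\ge\sqrt{K/n}$, the second limit implies $K^7/n\to0$. ∎

We next set up local coordinates. Put $R=\langle X,\beta-\beta^0\rangle$ and $J=E\{f(0)WW^\top\}$. Either $N\ge cK$, or else $\beta\equiv0$, in which case $W=Z$ and $R=0$. In both cases, (S1) and Conditions 1, 2 and 6 give
$$
\|U\|\le C,\quad EU_{lk}^2\le C/K,\quad \|W\|\le C\sqrt N,\quad |R|\le CN/\sqrt n,\quad ER^2\le C\min(K^{-2r},N/n).
$$
The eigenvalues of $E(WW^\top)$ and of $J$ lie in $[c,C]$. By Cauchy–Schwarz, every scalar random variable $\xi$ then satisfies
$$
\|E(\xi W)\|\le C(E\xi^2)^{1/2}. \tag{S6}
$$

By Lemma 1 and Conditions 7–9, we can choose $M=M_n\to\infty$ so slowly that, for every $l$,
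$$
M^3N^3/\sqrt n\to0,\qquad M^2Nh\to0,\qquad M\sqrt{K/n}=o(\lambda_l),\qquad M\sqrt n\,K^{2q-1/2}\gamma_l\to0. \tag{S7}
$$
For $u=(u_1,u_2)\in\mathbb R^N$, let $\alpha(u)=\alpha_\tau+u_1/\sqrt n$. Let $\theta(u)$ be the oracle vector with $\theta(u)_{\mathcal A}=\theta^0_{\mathcal A}+\sqrt{K/n}\,u_2$, and write $\mathcal L(u)=\mathcal L(\alpha(u),\theta(u))$. The $i$th residual at $u$ is $e_i+R_i-W_i^\top u/\sqrt n$. On the ball $\mathcal B=\{\|u\|\le M\sqrt N\}$,
$$
|R_i|+|W_i^\top u|/\sqrt n\le\eta:=CMN/\sqrt n.
$$

Finally, let $F$ be the conditional distribution function of $e$, and put
$$
\mu(x)=E\{\psi(e+x)\mid Z,X\}=\tau-E_\zeta F(-x-h\zeta),\qquad \omega_i=\psi(e_i+\eta)-\psi(e_i-\eta)\in[0,1].
$$
Conditions 3 and 4 give, uniformly in $(Z,X)$,
$$
\mu(0)=O(h^2),\qquad \mu'(x)=f(0)+O(|x|+h),\qquad E(\omega_i\mid Z_i,X_i)\le C\eta. \tag{S8}
$$

**Lemma 2.** Let $S=n^{-1/2}\sum_i\psi(e_i+R_i)W_i$. Then
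$$
\sup_{u\in\mathcal B}\big|n\{\mathcal L(u)-\mathcal L(0)\}+S^\top u-\tfrac12u^\top Ju\big|=o_p(1).
$$

*Proof.* **(1) The loss.** We have $n\{\mathcal L_0(u)-\mathcal L_0(0)\}+S^\top u=\sum_i\phi_i(W_i^\top u/\sqrt n)$, where
$$
\phi_i(s)=\int_0^s\{\psi(e_i+R_i)-\psi(e_i+R_i-x)\}\,dx.
$$
On the range $|s|\le\eta-|R_i|$, the function $\phi_i$ is $\omega_i$-Lipschitz. By (S8), its conditional mean there is $\tfrac12s^2\{f(0)+O(\eta+h)\}$. The sum therefore has mean $\tfrac12u^\top Ju+O\{M^2N(\eta+h)\}$. By (S3), its largest deviation from the mean has expectation at most
$$
4M\sqrt N\,\{E(\omega_1^2\|W_1\|^2)\}^{1/2}\le CMN\sqrt\eta.
$$
Both errors tend to zero by (S7).

**(2) The roughness penalty.** If $\beta\equiv0$, then $\theta(u)=0$ and both penalties vanish. Otherwise $N\asymp K$. Put $\Delta_l=g_{\theta(u),l}-\beta_l^0$. By (S1), (S2) and (S7),
$$
\|\Delta_l^{(q)}\|_2\le CK^qM\sqrt{K/n}\le CK^{q-1}.
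$$
Since $\beta_l$ is Lipschitz, $\beta_l^0$ is within $C/K$ of a constant on each knot interval. Applying (S2) to the difference gives $\|(\beta_l^0)^{(q)}\|_2\le CK^{q-1}$. Hence
$$
\|g_{\theta(u),l}^{(q)}\|_2\le CK^{q-1}\qquad(u\in\mathcal B). \tag{S9}
$$
Consequently $n|\mathcal L_1(u)-\mathcal L_1(0)|\le C\sum_ln\gamma_lK^{2q-1}M\sqrt{K/n}$, which tends to zero by (S7).

**(3) The fSCAD penalty.** By (S1) and (S7), $\|\Delta_l\|_\infty\le M\sqrt{KN/n}=o(\sqrt K\lambda_l)$. Therefore
$$
|g_{\theta(u),l}|\ge(a+1)\lambda_l\quad\text{on }\Omega_l\setminus D_l\qquad(u\in\mathcal B). \tag{S10}
$$
Also $g_{\theta(u),l}=0$ outside $\Omega_l$. So the integrand in $\mathcal L_2$ depends on $u$ only on $D_l$, where it lies between $0$ and $C\lambda_l^2$. By Lemma 1,
$$
n|\mathcal L_2(u)-\mathcal L_2(0)|\le C\sum_lnK\lambda_l^2|D_l|\to0.\qquad∎
$$

**Lemma 3.** With probability tending to one, $\mathcal L(\alpha(u),\theta(u)+v)\ge\mathcal L(u)$ for all $u\in\mathcal B$ and all $v$ with $v_{\mathcal A}=0$ and $|v_{lk}|\le\lambda_l$.

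*Proof.* Fix $l$, and note that $|g_{v,l}|\le\|v_l\|_\infty\le\lambda_l$. On a knot interval not contained in $\Omega_l$ we have $g_{\theta(u),l}=0$, so adding $v$ raises the fSCAD integrand by $\lambda_l|g_{v,l}|$. Every $B_k$ with $(l,k)\notin\mathcal A$ is nonzero on such an interval. On the other knot intervals, (S10) shows that the integrand changes only on $D_l$, and there it falls by at most $\lambda_l\|v_l\|_\infty$. By (S2), $\mathcal L_2$ increases by at least
$$
\sum_l(c-K|D_l|)\,\lambda_l\|v_l\|_1,
$$
and $K|D_l|\to0$ by Lemma 1.

Since $\mathcal L_0+\mathcal L_1$ is convex, it suffices to show that its partial derivatives in $\theta$ at $(\alpha(u),\theta(u))$ are $o_p(\min_l\lambda_l)$, uniformly in $u$, $l$ and $k$. By (S2) and (S9), $|\partial_{lk}\mathcal L_1|\le C\gamma_lK^{2q-3/2}=o(n^{-1/2})$. By the monotonicity of $\psi$,
$$
|\partial_{lk}\mathcal L_0|\le\Big|\frac1n\sum_i\psi(e_i)U_{i,lk}\Big|+\frac1n\sum_i\omega_i|U_{i,lk}|.
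$$
The right side does not involve $u$. By (S8), the means of the two averages are at most $C(h^2+\eta)/\sqrt K\le CM\sqrt{K/n}$ in absolute value. Their variances, summed over all $(l,k)$, are at most $2E\|U\|^2/n\le C/n$. The maximum over $(l,k)$ is therefore $O_p(M\sqrt{K/n})$, and (S7) completes the proof. ∎

## S3 Proofs of Theorems

### S3.1 Proof of Theorem 1

Put $S_0=n^{-1/2}\sum_i(\tau-\mathbf 1\{e_i\le0\})W_i$ and $b=\sqrt n\,E\{f(0)RW\}$. By (S8), $\mu(R)=f(0)R+O(R^2+h^2)$. Hence (S6) gives
$$
\|ES-b\|\le C\sqrt n\{(ER^4)^{1/2}+h^2\}\le C(N^{3/2}/\sqrt n+\sqrt n\,h^2)\to0.
$$
The variable $\xi=\psi(e+R)-\tau+\mathbf 1\{e\le0\}$ satisfies $|\xi|\le1$ and $E|\xi|\le P(|e|\le\eta+h|\zeta|)\le C(\eta+h)$. Thus
$$
E\|S-ES-S_0\|^2\le E(\xi^2\|W\|^2)\le CN(\eta+h)\to0.
$$
So $S=S_0+b+o_p(1)$ in Euclidean norm. We have $E\|S_0\|^2\le CN$, and (S6) gives $\|b\|\le C\sqrt N$. Therefore $\|J^{-1}S\|=O_p(\sqrt N)$, and with probability tending to one $\|J^{-1}S\|\le M\sqrt N/2$.

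Let $\hat u$ minimize $\mathcal L(u)$ over $\mathcal B$, and set $(\hat\alpha,\hat\theta)=(\alpha(\hat u),\theta(\hat u))$. On the event just described, $\mathcal L(\hat u)\le\mathcal L(J^{-1}S)$. Lemma 2 turns this inequality into
$$
\tfrac12(\hat u-J^{-1}S)^\top J(\hat u-J^{-1}S)\le o_p(1).
$$
Hence $\|\hat u-J^{-1}S\|=o_p(1)$. With probability tending to one, $\hat u$ is interior to $\mathcal B$, and Lemma 3 then makes $(\hat\alpha,\hat\theta)$ a local minimizer of (2) in the full parameter space.

In local coordinates, (3) equals $E\{f(0)(R-W^\top u/\sqrt n)^2\}$, whose minimizer is $\bar u=J^{-1}b$. We have thus shown
$$
\|\hat u-\bar u-J^{-1}S_0\|=o_p(1). \tag{S11}
$$
The covariance of $J^{-1}S_0$ has eigenvalues in $[c,C]$, so the first $d$ coordinates of (S11) give $\|\hat\alpha-\bar\alpha\|=O_p(n^{-1/2})$. By (S1),
$$
\|\hat\beta-\beta\|_2\le C\|\hat u\|/\sqrt n+CK^{-r}=O_p(\sqrt{K/n}).
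$$
Finally, (S6) gives $\|\bar u\|\le C\sqrt nK^{-r}$, so
$$
\|\bar\alpha-\alpha_\tau\|\le CK^{-r},\qquad \|\bar\beta_l-\beta_l\|_\infty\le CK^{1/2-r}. \tag{S12}
$$
This proves Theorem 1. ∎

### S3.2 Proof of Theorem 2

Part (i) holds because the local minimizer $\hat\theta$ is an oracle vector.

For (ii), apply (S4) to $J^{-1}S_0$. Here $z\le C\delta^{-3}N^{5/2}/\sqrt n$, which tends to zero by Lemma 1 if $\delta\to0$ slowly enough. Together with (S11), this gives
$$
\|\hat u-\bar u-G\|=o_p(1), \tag{S13}
$$
where $G$ is centered Gaussian with covariance $\tau(1-\tau)J^{-1}E(WW^\top)J^{-1}$.

Let $w_t=\sqrt{K/n}\,\Lambda_l(t)^\top$, so that $\hat\beta_l(t)-\bar\beta_l(t)=w_t^\top(\hat u-\bar u)$. Undoing the factor $\sqrt K$ in $W$ shows that
$$
\operatorname{cov}(w_t^\top G,\,w_s^\top G)=n^{-1}\Lambda_l(t)V\Lambda_l(s)^\top.
$$
Thus $\sigma_l(t)\asymp\|w_t\|^2$, and $\mathbb G_{n,l}(t)=\sigma_l^{-1/2}(t)\,w_t^\top G$ has covariance $\mathcal C_l$ wherever $w_t\ne0$.

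For large $n$, every B-spline that is nonzero at a point $t\in\mathcal I$ has its support in $\Omega_l$. At most $p+1$ B-splines are nonzero at $t$, and they sum to one. Hence $\sigma_l(t)\asymp K/n$ uniformly on $\mathcal I$. Cauchy–Schwarz and (S13) now give (4) with $\bar\beta_l$ in place of $\beta_l$.

It remains to check that $\|\bar\beta_l-\beta_l\|_\infty=o(\sqrt{K/n})$. If $\beta^0=\bar\beta$, this follows from Conditions 2 and 6. If $nK^{-2r}\to0$, it follows from (S12). ∎

### S3.3 Proof of Theorem 3

The first $d$ coordinates of $\hat u-\bar u$ are $\sqrt n(\hat\alpha-\bar\alpha)$. Those of $G$ have covariance $V_\alpha$, whose eigenvalues lie in $[c,C]$. The limit follows from (S13), and the final assertion follows from (S12). ∎

### S3.4 Proof of Proposition 1

By (S1), $|U^\top v|=|\langle X,g_v\rangle|\le C\|X\|_2\|v\|/\sqrt K$ for every $v$. Hence
$$
\operatorname{tr}(UU^\top)=\|U\|^2\le C\|X\|_2^2/K.
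$$
If $\|X\|_2\le C$, then the matrix, its expectation and its sample average all have trace at most $C/K$. Each has order $m(K+p)$, so its smallest eigenvalue is at most $C/K^2$. This is smaller than $c/K$ for large $K$. ∎

## References

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics*, 39, 82–130.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *Journal of Econometrics*, 213, 4–29.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics*, 39, 338–357.

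Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics*, 35, 70–91.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics*, 232, 367–388.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, University of Oslo and Yale University.

Hu, B. and Cao, J. (2026). Locally sparse estimation for simultaneous functional quantile regression. arXiv:2602.01691.

Huang, J. and Xie, H. (2007). Asymptotic oracle properties of SCAD-penalized least squares estimators. arXiv:0709.0863.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26, 755–770.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, W., Zhang, Q. and Ma, S. (2023). Locally sparse quantile estimation for a partially functional interaction model. arXiv:2301.03705.

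Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *Journal of Computational and Graphical Statistics*, 26, 306–318. Preprint: arXiv:1510.08547.

Liu, H., Hu, B., You, J. and Cao, J. (2025). Convolution-smoothing based locally sparse estimation for functional quantile regression. arXiv:2512.01341.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7, 186–199.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Sherwood, B. and Wang, L. (2016). Partially linear additive quantile regression in ultra-high dimension. *Annals of Statistics*, 44, 288–317.
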